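# How Far the Modified Retrace Discount Can Be Raised: A Sharp Threshold for Saturating Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified Retrace (MRetrace) stabilizes off-policy temporal difference (TD) learning by dividing the discount $\gamma$ by the largest importance ratio. Linear value functions need less shrinkage than this. We show that the slack all but disappears when the linear output passes through an increasing link that saturates at zero, such as a sigmoid, softplus or exponential.

Let $c$ be the importance-weighted coefficient of the bootstrap term, and suppose that $c>1$ for a single action. Take any such link, any loss whose gradient is a positive multiple of the TD error, and any bounded nonnegative trace built from past actions. Then there is a realizable problem with two features on which the expected update, started at zero, ends up ranking all states in reverse order. For traces with a finite $k$-th moment, the same happens when $\mathbb E_\mu c^k>1$.

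For links with a log-concave derivative, we give matching convergence results on realizable problems. The MRetrace discount can therefore be raised by a factor $1/\gamma$ and no further. For the sigmoid, crossing the threshold also raises the worst-case sample complexity of learning small values to relative accuracy, whatever the estimator.

## 1 IMPORTANCE OF THE COLUMN SUMS

Off-policy TD learning with linear features can diverge [Baird, 1995], and so can Retrace [Munos et al., 2016, Touati et al., 2018]. Chen et al. [2023] proposed MRetrace, which replaces $\gamma$ by $\gamma x(s)$, where $x(s)=\min_a\mu(a|s)/\pi(a|s)$. They prove that its key matrix is positive definite by checking that $\mathbf D_\mu(\mathbf I-\gamma\mathbf D_x\mathbf P_\pi)$ has positive row sums and column sums. The column sums dictate the choice of $x$, and the price is a shorter horizon.

For linear value functions, positive column sums are not necessary. If a deterministic target action has behavior probability $p$, MRetrace uses the discount $\gamma p$, although any discount below $\sqrt p$ is safe (Section 2). This suggests that the method is far from optimal.

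Other remedies keep more of the discount. Sutton et al. [2016] reweight updates by a followon trace, whose variance can be infinite. Hallak et al. [2016] reduce its variance by a faster decay, and Zhang and Whiteson [2022] by truncation. Schmitt et al. [2022] chain several value functions. All of these analyses are linear.

Chen et al. [2023] leave multi-step updates and nonlinear value functions as future work. Saturating outputs trained by cross-entropy are a natural first case [Farebrother et al., 2024]. Maystre et al. [2025] analyze cross-entropy TD in the tabular setting. Pan et al. [2025] study a TD method with a link that bootstraps in logit space, for supervised learning. Tsitsiklis and Van Roy [1997] construct one nonlinear approximator on which TD diverges. We know of no earlier result that determines how much off-policy bootstrapping a saturating output can tolerate.

**Our contributions:** We show that for saturating outputs the column-sum condition is the exact limit (Table 1).

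- The main result, Theorem 5.2, is a lower bound covering all saturating links, all losses and all traces of the form given in Section 3. Its counterexample is realizable and has a spurious TD fixed point.
- Theorem 5.3 shows that, for the sigmoid with cross-entropy, the worst-case limiting error jumps at the threshold from $0$ to at least $1/2$.
- Theorem 5.4 finds the same threshold in the sample complexity of arbitrary estimators.

Theorem 4.2 is a short convexity argument that makes the threshold two-sided.

*Table 1: Thresholds for the bootstrap coefficient $c$ on realizable problems. Convergence assumes a log-concave $\sigma'$ and the matching loss. Failure holds for every link, loss and trace of Section 3. Statements involving traces concern the expected update.*

| Trace | Some rule always converges | Every rule fails somewhere |
|---|---|---|
| none, or bounded | $\lVert c\rVert_\infty\le1$ | $\lVert c\rVert_\infty>1$ |
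| finite $k$-th moment, $1<k<\infty$ | $\lVert c\rVert_k<1$ | $\lVert c\rVert_k>1$ |

Section 2 fixes notation and Section 3 defines the algorithms. Section 4 proves convergence below the threshold, and Section 5 proves the lower bounds.

## 2 NOTATION AND BACKGROUND

Consider a finite MDP $\langle S,A,R,T,\gamma\rangle$ with $\gamma<1$, a target policy $\pi$ and a behavior policy $\mu>0$. The behavior chain is irreducible and aperiodic, with stationary distribution $d_\mu$. Write $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$ and $\phi_t=\phi(s_t)$.

A *bootstrap coefficient* is a function $c(s,a)\ge0$ with
$$y(s)\doteq\sum_a\mu(a|s)c(s,a)\le\gamma .$$
With $c_t=c(s_t,a_t)$, it defines the TD error
$$\delta_t=\rho_t\big(r_{t+1}-V_\theta(s_t)\big)+c_tV_\theta(s_{t+1}).\tag{1}$$
Off-policy TD takes $c_t=\gamma\rho_t$, and MRetrace takes $c_t=\gamma x(s_t)\rho_t$.

Let $[\mathbf P_c]_{ss'}=\sum_a\mu(a|s)c(s,a)T(s,a,s')$. Given the history up to $s_t$, the mean of $\delta_t$ is $\bar\delta_\theta(s_t)$, where
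$$\bar\delta_\theta=r_\pi+\mathbf P_cV_\theta-V_\theta .$$
The learning target is $V^c=(\mathbf I-\mathbf P_c)^{-1}r_\pi$, which equals $V^\pi$ when $c=\gamma\rho$. Put
$$\|c\|_k=\max_s\Big(\sum_a\mu(a|s)c(s,a)^k\Big)^{1/k},\qquad \|c\|_\infty=\max_{s,a}c(s,a).$$
MRetrace has $\|c\|_\infty=\gamma$.

For any function $v$, stationarity and Cauchy–Schwarz give $\mathbb E[c_tv(s_t)v(s_{t+1})]\le\|c\|_2\,\mathbb E[v(s_t)^2]$. With linear value functions and full-rank features, the key matrix is therefore positive definite as soon as $\|c\|_2<1$. This is the slack mentioned above.

### 2.1 2-STATE EXAMPLE

Take the two-state dynamics used by Chen et al. [2023], with zero rewards and state-independent policies. An action $a^*$ of probability $p$ leads to $s_R$, and all other actions lead to $s_L$. Put $q=p\,c(a^*)$. For predictions $v_L$ and $v_R$,
$$\mathbb E_{d_\mu}\bar\delta=(q-p)\,v_R-(1-y+q-p)\,v_L .\tag{2}$$
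The column of $\mathbf D_\mu(\mathbf I-\mathbf P_c)$ at $s_R$ sums to $p-q$, which is negative exactly when $c(a^*)>1$. In that case (2) is positive whenever $v_R/v_L$ is large. Near saturation, a sigmoid keeps this ratio large while both logits rise together, so the predictions can sustain each other without any reward.

## 3 MRETRACE WITH AN OUTPUT LINK

**Links.** A *saturating link* is a continuous, strictly increasing function $\sigma$ on $\mathbb R$ with $\sigma(-\infty)=0$. Write $\ell=\sigma^{-1}$ and $\bar\sigma=\sup\sigma\le\infty$. The value function is
$$V_\theta(s)=\sigma(z_\theta(s)),\qquad z_\theta(s)=\theta^\top\phi(s).$$
Rewards lie in $[0,(1-\gamma)\bar\sigma]$. A problem is *realizable* if $\Phi$ has full column rank and $V^c=V_{\theta^*}$ for some $\theta^*$.

**Losses.** We allow any loss whose negative derivative in the logit $z$ is $w(z)(\text{target}-\sigma(z))$, with $w$ continuous and positive. The squared loss has $w=\sigma'$. The *matching loss* [Auer et al., 1995] has $w=1$, and for the sigmoid it is cross-entropy.

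**Traces.** The update is
$$\theta_{t+1}=\theta_t+\alpha_t\delta_te_t,\qquad e_t=\sum_{j\ge0}G_{t,j}\,w(\theta_t^\top\phi_{t-j})\,\phi_{t-j}.\tag{3}$$
Here $G_{t,j}\ge0$ and $G_{t,0}\ge1$. Each $G_{t,j}$ is a time-invariant function of the actions before time $t$ and of the action probabilities of the two policies at those times.

Put $\bar G_t=\sum_jG_{t,j}$. The trace has *order* $k\in(1,\infty]$ if $\|\bar G_t\|_k<\infty$ in stationarity. With a constant feature and fixed $\theta$, this just says that $e_t$ has a finite $k$-th moment.

The family includes importance-sampled TD($\lambda$), traces with truncated ratios, and emphatic TD with any decay or truncation. *No trace* means $G_{t,0}=1$ and $G_{t,j}=0$ for $j>0$.

As in Sutton et al. [2016], we study the expected update $h(\theta)=\mathbb E[\delta_te_t]$, computed in stationarity with $\theta$ fixed, and the ODE $\dot\theta=h(\theta)$. The *sampled algorithm* is (3) with no trace, run on independent transitions with $s_t\sim d_\mu$ and $a_t\sim\mu$.

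## 4 CONVERGENCE

**Assumption 4.1.** The problem is realizable and $w=1$. The link is continuously differentiable, and $\sigma'$ is positive and log-concave.

The sigmoid, probit, softplus and exponential links all qualify.

**Theorem 4.2.** *Under Assumption 4.1, every solution of $\dot\theta=h(\theta)$ converges to $\theta^*$ in each of the following cases.*

*(i) $\|c\|_\infty\le1$ and there is no trace. If also $\sigma$ is Lipschitz, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then the sampled algorithm converges to $\theta^*$ with probability one.*

*(ii) $\|c\|_k<1$ and $e_t=F_t\phi_t$, where $F_t=1+c_{t-1}F_{t-1}$ is the followon trace. This trace has order $k$.*

*Proof.* We combine the usual Lyapunov function for matching losses [Kakade et al., 2011] with the stationarity argument of Tsitsiklis and Van Roy [1997].

For $v=\sigma(z)$, define $B(v,\Delta)=\int_0^\Delta(\sigma(z+u)-v)\,du\ge0$. This is strictly convex in $\Delta$. Moreover,
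$$\partial_vB(v,\Delta)=\int_0^\Delta\frac{\sigma'(z+u)}{\sigma'(z)}\,du-\Delta .$$
By log-concavity, the right side is nonincreasing in $z$ for either sign of $\Delta$. So $B$ is concave in $v$. It stays concave if we give it the value $0$ at the finite endpoints of $(0,\bar\sigma)$.

By the Bellman equation, $V^c(s)$ is a convex combination of the values $V^c(s')$ and of $r_\pi(s)/(1-y(s))\in[0,\bar\sigma]$. Jensen's inequality and $B\ge0$ give
$$\sum_{s'}[\mathbf P_c]_{ss'}B(V^c(s'),\Delta)\le B(V^c(s),\Delta).\tag{4}$$

Let $g=V_\theta-V^c$ and $\Delta_s=(\theta-\theta^*)^\top\phi(s)$, and define
$$\mathcal D_\theta(s)=\sup_\Delta\big\{\Delta\,g(s)-B(V^c(s),\Delta)\big\}.\tag{5}$$
The supremum is attained only at $\Delta_s$, so $\mathcal D_\theta(s)\ge0$, with equality only if $\Delta_s=0$. Since $\bar\delta_\theta=\mathbf P_cg-g$, (5) and (4) yield
$$\begin{aligned}\Delta_s\bar\delta_\theta(s)&\le\sum_{s'}[\mathbf P_c]_{ss'}\big(B(V^c(s'),\Delta_s)+\mathcal D_\theta(s')\big)-B(V^c(s),\Delta_s)-\mathcal D_\theta(s)\\&\le(\mathbf P_c\mathcal D_\theta-\mathcal D_\theta)(s).\end{aligned}$$

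In both cases $h(\theta)=\Phi^\top\mathbf D_f\bar\delta_\theta$, where $f(s)=\mathbb E[G_{t,0}\mathbb 1\{s_t=s\}]$. Hence
$$(\theta-\theta^*)^\top h(\theta)\le-f^\top(\mathbf I-\mathbf P_c)\,\mathcal D_\theta .\tag{6}$$
The column sums appear on the right. We show that the left side is negative for $\theta\ne\theta^*$, which makes $\|\theta-\theta^*\|^2$ a strict Lyapunov function.

In case (ii), $f^\top(\mathbf I-\mathbf P_c)=d_\mu^\top$, so this is immediate. Minkowski's inequality gives $\|F_t\|_k\le1/(1-\|c\|_k)$.

In case (i), $f=d_\mu$ and $\mathbf P_c\le\|c\|_\infty\mathbf P_\mu$ entrywise, so
$$(\theta-\theta^*)^\top h(\theta)\le-(1-\|c\|_\infty)\,\mathbb E_{d_\mu}\mathcal D_\theta .\tag{7}$$
Suppose that $\|c\|_\infty=1$ and the left side is zero. Then every use of (5) is tight, so $\Delta_s=\Delta_{s'}$ whenever $[\mathbf P_c]_{ss'}>0$. By (6), the column sums also vanish on $Z=\{s:\Delta_s\ne0\}$. Adding these columns gives
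$$d_\mu(Z)=\sum_{s,s'\in Z}d_\mu(s)[\mathbf P_c]_{ss'}\le\gamma\,d_\mu(Z).$$
Thus $Z$ is empty and $\theta=\theta^*$.

For the sampled algorithm with Lipschitz $\sigma$, put $X_t=\|\theta_t-\theta^*\|^2$ and $Y_t=-2\alpha_t(\theta_t-\theta^*)^\top h(\theta_t)\ge0$. For a constant $C$,
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+C\alpha_t^2)X_t-Y_t+C\alpha_t^2 .$$
By Robbins and Siegmund [1971], this inequality implies that almost surely $X_t$ converges and $\sum Y_t<\infty$. A positive limit would keep $Y_t/\alpha_t$ eventually bounded away from zero, contradicting $\sum\alpha_t=\infty$. □

## 5 COUNTEREXAMPLES BEYOND THE THRESHOLD

Throughout this section, $\mu$, $\pi$ and $c$ are given and do not depend on the state, so $y$ is a constant. A rule that computes $c(s,\cdot)$ from $\mu(\cdot|s)$ and $\pi(\cdot|s)$ can always be tested on such problems.

### 5.1 A TRAPPING REGION

**Lemma 5.1.** *Let $b<0$, $0<\eta<|b|$ and $L_-<0<L_+$. Let $K$ be the convex hull of the rectangle $[b-\eta,b+\eta]\times[L_-,L_+]$ and the point $(1,0)$. Let $h^\epsilon$ be continuous vector fields with two properties:*

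- *As $\epsilon\to0$, $h^\epsilon(\theta)\to(\chi(\theta_1),0)$ uniformly on $K$, where $\chi$ is positive to the left of $b$ and negative to the right.*
- *For all small $\epsilon$, $h_2^\epsilon>0$ on the bottom side of the rectangle and $h_2^\epsilon<0$ on its top side.*

*Then, for small $\epsilon$, $h^\epsilon$ points strictly inward on every side of $K$.*

*Any continuous field $h$ that points strictly inward has a zero in $K$, and its ODE solutions from $0$ stay in $K$. If $h$ is the expected update of a sampled algorithm, the iterates from $0$ stay in $K$ with probability tending to one as $\sum\alpha_t^2\to0$.*

*Proof.* The horizontal sides are covered by hypothesis. On the left side, $\chi>0$. The two slanted sides lie in $\{\theta_1\ge b+\eta\}$, where $\chi<0$, and their outward normals have positive first coordinates. This proves the first claim. The origin is interior to $K$, so ODE solutions from it cannot leave.

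By Brouwer's theorem, some $\theta\in K$ equals the projection of $\theta+h(\theta)$ onto $K$. Then $h(\theta)$ is a nonnegative combination of outward normals at $\theta$. Its inner product with each of them is negative, so $h(\theta)=0$.

For the last claim, choose $\tau>0$ so that the origin is farther than $\tau$ from the line through each side. Choose it also so that, within distance $\tau$ of such a line, $h$ has nonpositive outward component on $K$.

The sampled updates are bounded on $K$. If $\sum\alpha_t^2$ is small, each step therefore has length at most $\tau/4$. By Doob's inequality, the accumulated martingale noise, stopped on exit from $K$, stays within $\tau/4$ of zero except with probability $O(\sum\alpha_t^2)$.

On this event, consider the last entry into the band along a side before a supposed exit through that side. The entering step covers at most $\tau/4$ of the band. Afterwards the drift contributes nothing outward, and the noise contributes at most $\tau/2$. So no exit occurs. □

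### 5.2 EVERY LINK, LOSS AND TRACE

**Theorem 5.2.** *Fix a saturating link $\sigma$, a loss weight $w$ and a trace of order $k\in(1,\infty]$. If $\|c\|_k>1$, there is a realizable problem with two features, in which all states have different values, such that:*

*(i) $h$ has a zero $\theta^\dagger$ for which $V_{\theta^\dagger}$ orders the states exactly opposite to $V^c$.*

*(ii) Every solution of $\dot\theta=h(\theta)$ from $0$ stays at distance at least $1/2$ from $\theta^*$. From some time on, it orders the states opposite to $V^c$.*

*(iii) With no trace, the sampled iterates from $0$ stay at distance at least $1/2$ from $\theta^*$ forever, with probability tending to one as $\sum\alpha_t^2\to0$.*

The idea is to place a reward at the end of a chain. The reward determines the values along the whole chain, but it is sampled too rarely to determine the sign of the update. We examine the update at a constant prediction, where the loss weight is the same in every state and cannot help.

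*Proof.* **Step 1: the problem.** For $k<\infty$, put $\nu(a)=(c(a)/\|c\|_\infty)^{k-1}$. For $k=\infty$, let $\nu$ be the indicator of one action maximizing $c$. Let $k'$ be the conjugate exponent, and define
$$q=\mathbb E_\mu[c\,\nu],\qquad p=\big(\mathbb E_\mu\nu^{k'}\big)^{1/k'} .$$
Hölder's inequality is tight for this $\nu$, so $q=\|c\|_k\,p$. Hence $0<p<q\le y<1$. Fix $\beta>1$ with $q^\beta>p$.

The states are a hub $o$ and a chain $0,1,\dots,N$, with these transitions:

- From $o$, every action leads to state $0$ with probability $\epsilon$, and otherwise to $o$.
- From $i<N$, action $a$ leads to $i+1$ with probability $\nu(a)$, and otherwise to $o$.
- From $N$, every action leads to $o$.

The behavior chain is irreducible and aperiodic. Set
$$U=\tfrac12(1-\gamma)\sigma(0),\qquad v=Uq^{\beta N},\qquad\kappa=1-\frac{1-y}{2(1-q)}\in[\tfrac12,1),$$
and prescribe the values
$$V^c(o)=v,\qquad V^c(i)=\kappa v+Uq^{N-i}.$$
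The Bellman equation holds with the state-dependent rewards
$$\begin{aligned}r(i)&=\tfrac12(1-y)v\quad(i<N),\\ r(N)&=U+(\kappa-y)v,\\ r(o)&=(1-y)v-y\epsilon\,(V^c(0)-v).\end{aligned}$$
Take $N$ large enough that $v\le U/2$. For small $\epsilon$, all rewards then lie in $[0,2U]$, and every chain reward is at least $(1-y)v/2$. Also,
$$v<V^c(0)<\dots<V^c(N)<\sigma(0).$$

Let $b=\ell(v)<0$, $\psi_s=\ell(V^c(s))-b$ and $\phi(s)=(1,\psi_s)$. Then $0=\psi_o<\psi_0<\dots<\psi_N$, and the problem is realizable with $\theta^*=(b,1)$. Every $\theta$ with $\theta_2<0$ reverses the order of the states.

**Step 2: the length of the chain.** The actions are i.i.d., so the law of $\bar G_t$ depends on neither $N$ nor $\epsilon$. We claim that arbitrarily large $N$ satisfy
$$(1-y)\,\psi_0\,q^{\beta N}>8\,\|\bar G_t\|_k\,\psi_N\,p^N .\tag{8}$$

For $u\ge0$, let $\Lambda(u)=-\ell(Uq^u)$. This function is positive and increases to infinity. We have $\psi_0\ge\Lambda(\beta N)-\Lambda(N)$ and $\psi_N\le\Lambda(\beta N)$. If (8) failed for all large $N$, then for some constant $C$ and all large $N$,
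$$\Lambda(\lfloor\beta N\rfloor)\le\Lambda(\beta N)\le\frac{\Lambda(N)}{1-C(p/q^\beta)^N}.$$
Iterate $N\mapsto\lfloor\beta N\rfloor$ from a large starting value. The sequence is strictly increasing and the product of the factors converges, so $\Lambda$ would be bounded. This contradiction proves the claim. Fix such an $N$.

**Step 3: the weight of each TD error.** The trace is determined before $a_t$ is drawn. Hence $h_2(\theta)=\sum_sm_\theta(s)\bar\delta_\theta(s)$, where
$$m_\theta(s)=\sum_j\mathbb E\big[G_{t,j}\,w(z_\theta(s_{t-j}))\,\psi_{s_{t-j}}\mathbb 1\{s_t=s\}\big]\ge0 .$$

Generate the transitions with coins independent of the actions. Being in state $i$ at time $t$ requires one exit from the hub followed by $i$ advances. So, given the entire action sequence $\mathbf a$, for every $t$,
$$\mathbb P(s_t=i\mid\mathbf a)\le\epsilon\prod_{l=1}^i\nu(a_{t-l}),\qquad\mathbb P(s_t\ne o\mid\mathbf a)\le(N+1)\epsilon .\tag{9}$$

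Let $W_\theta=\max_sw(z_\theta(s))\psi_s$. For $(N+1)\epsilon\le1/2$,
$$\begin{aligned}\textstyle\sum_sm_\theta(s)&\le\epsilon\,(N+1)\,W_\theta\,\mathbb E\bar G_t,\\ m_\theta(N)&\le\epsilon\,W_\theta\,\|\bar G_t\|_k\,p^N,\\ m_\theta(0)&\ge\tfrac\epsilon2\,w(z_\theta(0))\,\psi_0 .\end{aligned}\tag{10}$$
The first line uses (9) and $\psi_o=0$. The second uses (9), Hölder's inequality and independence of the actions. The third uses $G_{t,0}\ge1$ and $d_\mu(0)=\epsilon\,d_\mu(o)\ge\epsilon/2$.

On chain states, $\bar\delta_\theta$ does not depend on $\epsilon$. At the hub,
$$\bar\delta_\theta(o)=(1-y)\big(v-\sigma(\theta_1)\big)+O(\epsilon)$$
uniformly on compact sets. With (9), this shows that, uniformly on compact sets as $\epsilon\to0$,
$$h(\theta)\to\Big(\mathbb E\bar G_t\;w(\theta_1)(1-y)\big(v-\sigma(\theta_1)\big),\;0\Big).\tag{11}$$

**Step 4: the sign of $h_2$.** At $\theta=(b,0)$, every prediction equals $v$. There $\bar\delta_\theta(i)=-(1-y)v/2$ for $i<N$, and $\bar\delta_\theta(N)<2U$. The signs and the last inequality persist nearby, where (10) gives
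$$\frac{h_2(\theta)}\epsilon\le\tfrac12w(z_\theta(0))\psi_0\bar\delta_\theta(0)+2UW_\theta\|\bar G_t\|_kp^N+(N+1)W_\theta\,\mathbb E\bar G_t\,|\bar\delta_\theta(o)| .$$
The right side is continuous in $(\theta,\epsilon)$. At $\theta=(b,0)$ and $\epsilon=0$, it equals
$$\tfrac14\,w(b)\,U\Big(8\|\bar G_t\|_k\psi_Np^N-(1-y)\psi_0q^{\beta N}\Big),$$
which is negative by (8). So there is $0<\eta<\min(1/2,|b|)$ such that, for all small $\epsilon$,
$$h_2<0\quad\text{on }[b-\eta,b+\eta]\times[-\eta,\eta].\tag{12}$$

Next choose $L_-<-1$ with $\sigma(b+1+L_-\psi_0)<(1-y)v/4$. If $|\theta_1-b|\le1$ and $\theta_2=L_-$, all chain predictions are below $(1-y)v/4$. Thus $\bar\delta_\theta(i)\ge(1-y)v/4$ for every $i$, and (10) gives
$$\frac{h_2(\theta)}\epsilon\ge\tfrac18w(z_\theta(0))\psi_0(1-y)v-(N+1)W_\theta\,\mathbb E\bar G_t\,|\bar\delta_\theta(o)| .$$
The right side is positive at $\theta_1=b$ and $\epsilon=0$. After shrinking $\eta$, we have $h_2>0$ on $[b-\eta,b+\eta]\times\{L_-\}$ for all small $\epsilon$.

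**Step 5: conclusion.** Apply Lemma 5.1 with $L_+=\eta$. Fix $\epsilon$ small enough that, by (11), also $h_1<0$ on $K\cap\{\theta_1\ge b+\eta\}$.

On $K$ we have $\theta_2<1/2$, whereas $\theta_2^*=1$. This gives (iii) and the first part of (ii). By the sign of $h_1$ and by (12), any zero of $h$ in $K$ has $\theta_2<-\eta$, which gives (i).

Finally, a solution from $0$ enters $\{\theta_1\le b+\eta\}$ in finite time and stays there. By (12), it then enters $\{\theta_2\le-\eta\}$ in finite time and stays there. □

**Consequences.** Take $c=\gamma x\rho$ with an adjustable multiplier $x\le1$. For bounded traces, Theorems 4.2 and 5.2 show that the largest safe choice is
$$x(s)=\min\Big\{1,\ \frac1\gamma\min_a\frac{\mu(a|s)}{\pi(a|s)}\Big\}.$$
If $c\le\gamma\rho$ may depend freely on the action, the largest safe choice is $c=\min(1,\gamma\rho)$. This is Retrace's truncation at one, applied to the bootstrap term alone.

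With the original discount, a trace of finite variance can be safe only if $\gamma^2\mathbb E_\mu\rho^2\le1$. Apart from the boundary case, the ordinary followon trace already has finite variance in that range. So, for saturating links, neither faster decay nor truncation extends the range.

Part (i) also limits changes of solver. Target networks, preconditioning and methods that minimize a norm of $h$, such as nonlinear gradient TD [Maei et al., 2009], all accept $\theta^\dagger$ as an exact solution.

### 5.3 THE SIZE OF THE ERROR

The problem above has small values. For the sigmoid with cross-entropy, the failure can also be large in absolute terms.

**Theorem 5.3.** *Let $\sigma$ be the sigmoid and $w=1$, with no trace. If $\|c\|_\infty>1$, then for every $\zeta\in(0,1/2)$ there is a realizable problem with four states and two features on which the ODE solution from $0$ satisfies*
$$\mathbb E_{d_\mu}|V_\theta-V^c|\ge\tfrac12-\zeta$$
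*at all times. So do the sampled iterates, with probability tending to one as $\sum\alpha_t^2\to0$.*

*Proof.* Pick $a^*$ with $c(a^*)>1$, and let $p=\mu(a^*)$ and $q=pc(a^*)$. Take the states $s_L,s_R$ of Section 2.1 and two absorbing states $o,s_D$. With $\zeta'=\zeta/3$, the distribution
$$d(s_D)=1-\zeta',\quad d(o)=\zeta'(1-\epsilon),\quad d(s_L)=\zeta'\epsilon(1-p),\quad d(s_R)=\zeta'\epsilon p$$
is stationary. Replace each transition, with probability $\omega$, by a draw from $d$. The chain is now irreducible and aperiodic, and $d_\mu=d$.

Fix $b<0$ with $\sigma(b)<1-\gamma$. For positive $J,M,\xi$, put
$$\phi(o)=(1,0),\quad\phi(s_L)=(0,1),\quad\phi(s_R)=(J/b,\,1+J/M),\quad\phi(s_D)=(0,\xi).$$
Let $\theta^*=(b,-M)$ and $r=(\mathbf I-\mathbf P_c)V_{\theta^*}$. Both $s_L$ and $s_R$ have true logit $-M$, so $r=(1-y)V_{\theta^*}$ at $\omega=0$. The rewards therefore lie in $(0,1-\gamma)$ when $M$ and $\xi M$ exceed $|b|$ and $\omega$ is small.

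Consider $h/\zeta'$ in the limit $\omega\to0$, $M\to\infty$, leaving out the contribution of $s_D$. That contribution has norm at most $\xi/\zeta'$. By (2), the limit field is
$$\begin{aligned}h_1^\epsilon&=(1-y)\big(\sigma(b)-\sigma(\theta_1)\big)+O(\epsilon),\\ h_2^\epsilon&=\epsilon\big[(q-p)\,\sigma(\theta_2+J\theta_1/b)-(1-y+q-p)\,\sigma(\theta_2)\big].\end{aligned}$$

At $\theta=(b,-J/2)$, the bracket tends to $q-p>0$ as $J\to\infty$. Fix $J$ so that it is positive, and set $L_-=-J/2$. At $\theta_1=b$, the bracket tends to $-(1-y)$ as $\theta_2\to\infty$. Fix $L_+>0$ at which it is negative. Both signs persist for $|\theta_1-b|\le\eta$ with $\eta$ small. Lemma 5.1 now supplies $K$ and $\epsilon$ such that $h^\epsilon$ points strictly inward.

This property survives small uniform perturbations. Choose $\xi$ small, then $M$ large, then $\omega$ small, so that $h$ points strictly inward. These choices can also ensure that $V_\theta(s_D)\ge1/2-\zeta'$ on $K$ and $V^c(s_D)=\sigma(-\xi M)\le\zeta'$. Throughout $K$, the error is then at least $(1-\zeta')(1/2-2\zeta')\ge1/2-\zeta$. □

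### 5.4 ARBITRARY ESTIMATORS

The threshold also matters outside TD learning. Let $\bar V=\mathbb E_{d_\mu}V^c$, and measure error relative to it. This is the natural scale when values are small success probabilities.

**Theorem 5.4.** *Consider realizable problems with the sigmoid link and $\|\phi\|\le1$, and $n$ independent transitions.*

*(i) Let $\bar c=\|c\|_\infty<1$, $\bar\rho=\max\rho$ and $\zeta\in(0,1)$. The policies may depend on the state. Run the sampled algorithm from $0$ with $w=1$ and $\alpha=\zeta^2(1-\bar c)/(80\bar\rho)$. Then $\hat V=\frac1n\sum_{t<n}V_{\theta_t}$ satisfies $\mathbb E\,\mathbb E_{d_\mu}|\hat V-V^c|\le\zeta\bar V$ once*
$$n\ge\frac{640\,\bar\rho\,\|\theta^*\|^2}{\zeta^4(1-\bar c)^2\,\bar V}.$$

*(ii) Let $c(a^*)>1$, $p=\mu(a^*)$ and $q=pc(a^*)$. For every $N\ge1$ there are two problems with the same transitions and the same two features, with $\bar V=\Theta(q^N)$ and $\|\theta^*\|=O(N)$. If $n\le p^{-N}/2$, every estimator has*
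$$\mathbb E\,\mathbb E_{d_\mu}|\hat V-V^c|\ge\frac{q-p}{4(2q-p)}\,\bar V$$
*on one of them.*

Thus, when $\|\theta^*\|=O(\log(1/\bar V))$, about $1/\bar V$ samples suffice below the threshold, up to logarithms. Above it, order $(1/\bar V)^{\log p/\log q}$ samples are necessary, and this exponent exceeds one.

*Proof.* (i) For the sigmoid, $B(v,\Delta)=\log(1-v+ve^\Delta)-v\Delta\le v\Delta^2$ when $|\Delta|\le1$. Taking $\Delta=\pm\lambda$ in (5) gives
$$|V_\theta-V^c|\le\mathcal D_\theta/\lambda+\lambda V^c\qquad(0<\lambda\le1).\tag{13}$$

Write $\bar{\mathcal D}_t=\mathbb E_{d_\mu}\mathcal D_{\theta_t}$. We have $|\delta_t|\le2\bar\rho$. Using $r_\pi\le V^c$, $d_\mu^\top\mathbf P_c\le d_\mu^\top$ and (13) with $\lambda=1$,
$$\mathbb E[|\delta_t|\mid\theta_t]\le\bar V+2\,\mathbb E_{d_\mu}V_{\theta_t}\le5\bar V+2\bar{\mathcal D}_t .$$
Since $4\alpha\bar\rho\le1-\bar c$, (7) now gives
$$\mathbb E\big[\|\theta_{t+1}-\theta^*\|^2\mid\theta_t\big]\le\|\theta_t-\theta^*\|^2-\alpha(1-\bar c)\bar{\mathcal D}_t+10\alpha^2\bar\rho\,\bar V .$$
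Summing over $t$, with the stated $\alpha$ and $n$, yields $\frac1n\sum_{t<n}\mathbb E\bar{\mathcal D}_t\le\zeta^2\bar V/4$. Apply (13) with $\lambda=\zeta/2$.

(ii) We use a two-point argument on a chain, a standard device in off-policy lower bounds [Jiang and Li, 2016]. The states are $0,\dots,N$. Action $a^*$ moves $i<N$ to $i+1$, and all other transitions lead to $0$. Thus $d_\mu(i)\le p^i$. Put
$$U=\frac{1-\gamma}2,\qquad v=Uq^N,\qquad\kappa=\frac{y-q}{1-q},\qquad E_i=\kappa v+(1-\kappa)vq^{-i}.$$
Then $v=E_0\le E_i\le vq^{-i}\le U$, and $E_i=qE_{i+1}+(y-q)E_0$ for $i<N$.

The first problem has reward $(1-y)v$ everywhere, so $V^c\equiv v$. The second adds $E_N-yv\in[0,U]$ to the reward at state $N$, so $V^c(i)=v+E_i$. The features $(1,\ell(v+E_i)/N)$, rescaled by a constant, realize both with $\|\theta^*\|=O(N)$. In both problems,
$$v\le\bar V\le v+v\sum_{i\ge0}(p/q)^i=v\,\frac{2q-p}{q-p}.$$

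With probability at least $1/2$, no sampled transition starts at $N$, and the two data sets coincide. The two value functions differ by at least $v$ at every state. Hence the two expected errors sum to at least $v/2$, and one of them is at least $v/4$. □

## 6 CONCLUSIONS AND FUTURE WORK

The column-sum condition behind MRetrace is stronger than linear value functions require, but it is exact for saturating ones. Its discount can be raised by a factor $1/\gamma$. Beyond that, no link, loss or bounded trace of Section 3 restores convergence, even on realizable problems with two features.

Three questions remain open:

1. The boundary case $\|c\|_k=1$ for finite $k$ is not settled.
2. Theorem 5.2 does not cover traces with negative or feature-dependent weights, such as learned density ratios.
3. Theorem 4.2 assumes realizability, unlike the linear guarantee of Chen et al. [2023], and we do not analyze the second stage of their TD-MRetrace algorithm.
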